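# The Guaranteed Primary Rate of the Gaussian Cognitive Interference Channel in Strong Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the "primary decodes cognitive" scheme of Rini, Tuninetti and Devroye, the cognitive user's dirty paper codeword also carries information to the primary receiver. We ask whether the primary user can rely on this help when the cognitive user is selfish. The primary user publishes a deterministic codebook, and the cognitive user answers with any public code that attains its interference-free capacity. For all Gaussian channels in strong interference, we find the largest primary rate that survives every such answer under decoding with lists of subexponential size. There are two cases, separated by a circle or a line in the plane of the primary-to-cognitive gain. In one, the full rate of the scheme with perfect pre-cancellation is guaranteed. In the other, only the rate of treating interference as noise is guaranteed. The rate jumps at the boundary. In particular, the corner point of the outer bound is guaranteed whenever that scheme reaches it and superposition coding does not. A primary secret key of arbitrarily small rate removes the lists, at an arbitrarily small loss of rate.

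## I. Introduction

The cognitive interference channel [2] has two transmitter-receiver pairs, and the *cognitive* transmitter knows the message of the *primary* one. By dirty paper coding [3], the cognitive user can communicate as if the primary user were absent. Rini, Tuninetti and Devroye [1] observed that this can also benefit the primary user: the dirty paper codeword is correlated with the primary signal, so it serves the primary receiver as side information.

That observation concerns one pair of codes, designed together. A cognitive user who cares only about its own rate has many optimal codes, and it can tailor them to the primary codebook. Can it withhold the help at no cost to itself? We determine exactly when it can.

**Past work.** Capacity is known in "weak interference" [4], [5], in "very strong interference" [6], and in the "primary decodes cognitive" regime [1]. Further regimes appear in [7], [8], and [7] gives capacity to within one bit for all parameters. These results assume that the cognitive user follows the prescribed code.

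Berry and Tse [9] studied selfish users with arbitrary codes on the classical interference channel, through Nash equilibria. Hosseinigoki and Kosut [10] studied external jammers, which have no message to deliver. Merhav and Shamai [11] minimized what an informed encoder reveals about the state to its own receiver. The closest techniques are those of Bustin, Poor and Shamai [12] and of Polyanskiy and Wu [13], who analyzed the effect of an arbitrary capacity-achieving code on an *independent* signal. Here the code may depend on the signal that it disturbs. To our knowledge, the resulting max-min problem has not been considered.

**Contributions.** For strong interference, public cognitive codes, deterministic primary encoders and list decoding, we:

1. Determine the guaranteed primary rate for all gains and powers.
2. Characterize the channels on which it meets the outer bound. This gives an operational meaning to the first "primary decodes cognitive" inequality of [1].
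3. Extend the guarantee to nearly optimal cognitive codes and to ordinary decoding with a short primary key, and treat a cognitive user who is obliged to relay.

**Organization.** Section II gives the model and the tools. Section III states the main result. Sections IV and V prove achievability and the converse. Section VI contains extensions and examples, and Section VII concludes.

## II. Channel model and known results

### A. Selfish responses and safe codes

The channel in standard form is
$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,$$
with $a\in\mathbb C$. We assume strong interference, $b>1$, throughout. Signals are vectors in $\mathbb C^N$, the noises are $\mathcal N_{\mathbb C}(0,I)$, and $\mathbb E\|X_i\|^2\le NP_i$ with $P_i>0$. The messages $W_1,W_2$ are independent and uniform. Logarithms are natural, and $\mathcal C(x)=\log(1+x)$.

A *primary code* of rate $R$ is a sequence of deterministic encoders $X_2(W_2)$ with $e^{NR+o(N)}$ messages.

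A *selfish response* to it is a sequence of encoders $X_1(W_1,W_2)$ and decoders $\widehat W_1(Y_1)$ with $e^{N\mathcal C(P_1)+o(N)}$ messages and vanishing average error probability. The response may depend on the primary codebook in any way, and its encoder may use private randomness. It is public: the primary receiver knows the code, and the cognitive pair shares no secret.

A primary code is *safe* if $H(W_2|Y_2)=o(N)$ under every selfish response. The *guaranteed rate* $R_{\rm g}$ is the supremum of the rates of safe codes.

Safety is equivalent to reliable decoding with lists of size $e^{o(N)}$. One direction is Fano's inequality. For the other, the list $\{w:\Pr[W_2=w|Y_2]\ge e^{-N\eta}\}$ has at most $e^{N\eta}$ entries, and Markov's inequality gives
$$\Pr[W_2\notin\text{list}]\le \frac{H(W_2|Y_2)}{N\eta}.\tag{1}$$

### B. The "primary decodes cognitive" scheme

When no power is spent on relaying, the scheme of [1] uses the codeword $U=X_1+\lambda X_2$, with $X_1,X_2$ independent Gaussians. Then
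$$I(X_2;U,Y_2)=N\mathcal C(g(\lambda)P_2),\qquad g(\lambda)=\frac{|\lambda|^2}{P_1}+|1-b\lambda|^2 .$$
Put $\theta=P_1/(1+P_1)$. Costa's coefficients for the two receivers are
$$\lambda_{\rm Costa\,1}=\theta a,\qquad \lambda_{\rm Costa\,2}=\frac{bP_1}{1+b^2P_1}.$$
Three gains will matter:
$$g_0=g(\lambda_{\rm Costa\,2})=\frac1{1+b^2P_1},\qquad g_1=\frac{|a|^2}{1+P_1},\qquad g_2=g(\lambda_{\rm Costa\,1}).$$
With $c_1=(1-\theta)a$ and $c_2=1-\theta ab$, we have
$$g_j=\theta^2|a|^2/P_1+|c_j|^2,\qquad j=1,2.\tag{2}$$
Define
$$R_{\rm out}=\mathcal C(b^2P_1+P_2)-\mathcal C(P_1),\qquad R_{\rm tin}=\mathcal C(g_0P_2).$$
The second is the rate of treating interference as noise. Since $b>1$, we have $R_{\rm tin}<R_{\rm out}$.

**Theorem II.1. Corner point bounds of [1].** *At $R_1=\mathcal C(P_1)$, every achievable $R_2$ is at most $R_{\rm out}$, and the scheme with $\lambda=\lambda_{\rm Costa\,1}$ achieves $\min\{R_{\rm out},\mathcal C(g_2P_2)\}$. The two coincide if and only if*
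$$P_2(1+P_1)|1-ab|^2\ge(b^2-1)(1+P_1+|a|^2P_2).\tag{3}$$

Inequality (3) is the first of the two that define the "primary decodes cognitive" regime.

### C. Tools

For a square-integrable random vector $A$, let $A[t]$ denote $\sqrt t\,A$ plus fresh $\mathcal N_{\mathbb C}(0,I)$ noise. For side information $O$, let $\operatorname{mmse}(A|O)=\frac1N\mathbb E\|A-\mathbb E[A|O]\|^2$. The I-MMSE relation [14] is
$$\frac{d}{dt}I(A;A[t]\,|\,O)=N\operatorname{mmse}(A|O,A[t]).\tag{4}$$
Hence this information is increasing and concave in $t$, and is at most $Nt\operatorname{mmse}(A|O)$. Two observations $A[t],A[t']$ are equivalent to $A[t+t']$. Estimating the residual error linearly from the second one gives
$$\frac1{\operatorname{mmse}(A|O,A[t+t'])}\ge\frac1{\operatorname{mmse}(A|O,A[t])}+t'.\tag{5}$$

**Lemma II.2. Gaussian replacement, after [13], [15].** *Fix $\sigma>0$.*

*(a) Suppose $\mathbb E\|A\|^2\le N\sigma^2+o(N)$ and $h(A|O)\ge N\log(\pi e\sigma^2)-o(N)$. Then $A$ can be coupled to some $G\sim\mathcal N_{\mathbb C}(0,\sigma^2I)$, independent of $O$, with $\mathbb E\|A-G\|^2=o(N)$.*

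*(b) Suppose that, given $O$, the vector $B$ is distributed as a square-integrable vector plus an independent $G\sim\mathcal N_{\mathbb C}(0,\sigma^2I)$. If $\mathbb E\|A-B\|^2=o(N)$, then $h(A|O)\le h(B|O)+o(N)$.*

*Proof.* In (a), the conditional law of $A$ has average divergence $o(N)$ from the Gaussian. Talagrand's inequality [15] bounds the squared quadratic Wasserstein distance by $\sigma^2$ times the divergence.

In (b), let $e^{-\varphi}$ be the conditional density of $B$. Then $\varphi(y)-\|y\|^2/\sigma^2$ is concave, and $\nabla\varphi(B)=2\mathbb E[G|B,O]/\sigma^2$. With $D=\mathbb E\|A-B\|^2$, the tangent bound and Cauchy-Schwarz give
$$h(A|O)\le\mathbb E\varphi(A)\le h(B|O)+2\sqrt{ND}/\sigma+D/\sigma^2.\qquad\blacksquare$$

## III. The guaranteed rate

**Theorem III.1. Guaranteed rate in strong interference.** *Let $b>1$. If*
$$|1+P_1-abP_1|>|a|,\tag{6}$$
*then*
$$R_{\rm g}=\min\{R_{\rm out},\ \mathcal C(g_2P_2)\}.$$
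*Otherwise $R_{\rm g}=R_{\rm tin}$. In both cases some safe code has rate exactly $R_{\rm g}$.*

The proof occupies Sections IV and V.

By (2), condition (6) says that $g_2>g_1$. The primary user can then send a layer that its own receiver can decode but the cognitive receiver cannot. The cognitive user is forced to pre-code against this layer, and in doing so forwards it. If $g_2\le g_1$, the cognitive receiver can list decode every safe code. Its transmitter is then free to use $\lambda_{\rm Costa\,2}$, which minimizes $g$.

The values of $a$ violating (6) form a disc if $bP_1>1$, a half-plane if $bP_1=1$, and the exterior of a disc if $bP_1<1$. The rate $R_{\rm g}$ jumps at every boundary point of this set. Indeed, $R_{\rm out}>R_{\rm tin}$, and $g_2>g_0$ unless the two Costa coefficients coincide. Where they coincide, $c_1=bc_2>0$, so that point is interior.

**Corollary III.2. When the outer bound is guaranteed.** *Let $b>1$. Then $R_{\rm g}=R_{\rm out}$ if and only if both (3) and (6) hold. Consider also the condition*
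$$P_1+|a|^2P_2\ge b^2P_1+P_2,\tag{7}$$
*under which superposition coding reaches the corner $(\mathcal C(P_1),R_{\rm out})$ [6], [8].*

*(a) If (3) holds and (7) fails, then $R_{\rm g}=R_{\rm out}$.*

*(b) If (7) holds and (3) fails, then $R_{\rm g}=R_{\rm tin}$.*

*Proof.* Condition (3) reads $\mathcal C(g_2P_2)\ge R_{\rm out}$, and (7) reads $\mathcal C(g_1P_2)\ge R_{\rm out}$. Thus $g_2>g_1$ in (a), and $g_1>g_2$ in (b). Apply Theorem III.1. $\blacksquare$

So a corner point reached by the scheme of [1] but not by superposition needs no goodwill from the cognitive user. At a corner point reached by superposition but not by that scheme, the whole gain over $R_{\rm tin}$ depends on goodwill.

## IV. A safe primary code

In this section and the next, write $X=X_1$ and $P=P_1$.

### A. Achievable scheme

We need an entropy form of the standard list-decoding property of random codes.

**Lemma IV.1.** *Fix $R,Q>0$. Draw $M=2^{\lceil NR/\log2\rceil}$ independent uniform points on the sphere of radius $\sqrt{NQ}$. With probability tending to one, the resulting codebook has the following property. If $S$ is uniform on it, and $\widehat S_1,\widehat S_2$ are functions of any side information $O$, then*
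$$H(S|O)\le N\,\mathbb E\,\psi\Big(\min_i\tfrac1N\|S-\widehat S_i\|^2\Big)+o(N),\tag{8}$$
*where $\psi(d)=[R+\log\min\{1,d/Q\}]^+$. The $o(N)$ term depends only on $R$ and $Q$.*

*Proof.* A uniform point is within distance $r\le\sqrt{NQ}$ of a given complex line through the origin with probability $(r^2/NQ)^{N-1}$. This bounds the probability of any ball of radius $r$. A binomial variable of mean $\mu$ exceeds $e^2\mu+N^2$ with probability at most $e^{-N^2}$.

Take a union bound over integer radii up to $\sqrt{NQ}$ and over a 1-net of the ball of radius $\sqrt{NQ}$. The net has $e^{O(N\log N)}$ points. Centers outside this ball can be projected onto it without increasing their distance to any codeword. Thus, with probability tending to one, every ball of radius $r$ contains at most
$$N^2+e^2M\min\{1,(r+2)^2/NQ\}^{N-1}\le e^{N\psi(r^2/N)+o(N)}$$
codewords. The bound is uniform in $r$ because $x\mapsto\psi(x^2)$ is Lipschitz.

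To describe $S$ given $O$, specify the better estimator and its distance to $S$, capped at $\sqrt{NQ}$ and rounded up. This costs $O(\log N)$. Then specify $S$ within the resulting ball, or within the whole codebook if the cap is reached. $\blacksquare$

The primary user sends $X_2=V+S$, where $V$ and $S$ carry independent parts of $W_2$. The layer $S$ has power $Q$, and $V$ has power $P_2-Q$. Their rates are
$$R_S=\mathcal C(g_2Q),\qquad R_V=\log\frac{1+b^2P+P_2}{1+b^2P+Q}.$$
A layer of zero power is omitted. As in rate splitting for multiple access [16], the split permits a successive analysis. We choose $Q$ as follows.

- If (6) fails, $Q=0$. The total rate is $R_{\rm tin}$.
- If (6) holds and $\mathcal C(g_2P_2)\le R_{\rm out}$, then $Q=P_2$. The total rate is $\mathcal C(g_2P_2)$.
- Otherwise, $Q\in(0,P_2)$ gives equality in
$$(1+P)(1+g_2Q)\le1+b^2P+Q.\tag{9}$$
Such a $Q$ exists because (9) is strict at $0$ and false at $P_2$. The total rate is $R_{\rm out}$.

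Whenever $Q>0$, both (9) and $g_2>g_1$ hold.

Fix codebooks that satisfy Lemma IV.1 and have $\mathbb E|\langle V,S\rangle|^2=O(N)$. Independent random codebooks have the latter property with probability at least $1/2$, by Markov's inequality. Negating one codebook if necessary ensures $\mathbb E\|X_2\|^2\le NP_2$.

We now fix an arbitrary selfish response and prove that $H(V,S|Y_2)=o(N)$.

### B. Second moments and the first layer

**Lemma IV.2.** *For any primary code and any selfish response:*

*(a) $h(Y_j|W_2)=N\log(\pi e(1+P))+o(N)$ for $j=1,2$.*

*(b) In $L^1$, $\|X\|^2/N\to P$ and $\langle X,T\rangle/N\to0$, for every function $T$ of $W_2$ with $\mathbb E\|T\|^2=O(N)$.*

*Proof.* By Fano's inequality,
$$N\mathcal C(P)-o(N)\le I(W_1;Y_1|W_2)\le I(X;Y_1|W_2)\le N\mathcal C(P).$$
In particular $I(X;Y_1|W_1,W_2)=o(N)$. Given $W_2$, the outputs are equivalent to $X[1]$ and $X[b^2]$. Concavity in (4) therefore gives $I(X;Y_2|W_1,W_2)=o(N)$, and
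$$I(X;Y_1|W_2)\le I(X;Y_2|W_2)\le H(W_1)+o(N).$$
This proves (a).

Let $K$ be any two-valued function of $(X,W_2)$. Put $\bar X=\mathbb E[X|W_2,K]$ and $\Sigma=\frac1N\mathbb E[\|X-\bar X\|^2\,|\,W_2,K]$. Then
$$N\mathcal C(P)-o(N)\le\log2+N\,\mathbb E\,\mathcal C(\Sigma),\qquad \mathbb E\Sigma\le P-\tfrac1N\mathbb E\|\bar X\|^2.$$
Strict concavity of $\mathcal C$ forces $\mathbb E\|\bar X\|^2=o(N)$ and $\Sigma\to P$ in probability.

Taking $K$ to be the sign of $\operatorname{Re}\langle X,T\rangle$ gives
$$\mathbb E|\operatorname{Re}\langle X,T\rangle|=\mathbb E[K\operatorname{Re}\langle\bar X,T\rangle]=o(N),$$
and likewise for the imaginary part. Taking $K$ to be the indicator of $\|X\|^2<N(P-\epsilon)$ shows that this event has vanishing probability. Together with the power constraint, this proves (b). $\blacksquare$

The *Gaussian model* will mean the scalar model in which $X,V,S$ and the noises are independent Gaussians with variances $P$, $P_2-Q$, $Q$ and $1$. By (b), the normalized squared norm of any fixed linear combination of the actual vectors converges in $L^1$ to its variance in this model.

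In particular, the linear estimate of $V$ from $Y_2$ has normalized squared error tending to $(P_2-Q)e^{-R_V}$. By (8),
$$H(V|Y_2)=o(N).\tag{10}$$
This settles the case $Q=0$.

Assume now $Q>0$. **For the rest of this section, all information quantities and conditional means are also conditioned on $V$, and the terms $aV$ and $V$ are removed from $Y_1$ and $Y_2$.** Define $U=X+\theta aS$, whether or not the response uses such a codeword. Then
$$Y_1=U+c_1S+Z_1,\qquad Y_2=bU+c_2S+Z_2.\tag{11}$$

### C. The cognitive receiver learns Costa's codeword

**Lemma IV.3.** *For every fixed $s>0$, $I(S;U[s]\,|\,Y_1)=o(N)$.*

*Proof.* We perturb the problem with a weak side observation, a device used for example in [17]. Let $A=X+aS$, so that $Y_1=A[1]$. Fix $\tau>0$ and $0<\rho<1/2$. For $(\gamma,t)$ in the rectangle $[1-\rho,1]\times[0,\tau]$, put
$$O=(A[\gamma],S[t]),\qquad F(\gamma,t)=\tfrac1NI(W_1;O).$$
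For a random vector $B$, let
$$\Delta(B)=\tfrac1N\mathbb E\big\|\mathbb E[B|O,W_1]-\mathbb E[B|O]\big\|^2=\operatorname{mmse}(B|O)-\operatorname{mmse}(B|O,W_1).$$
Let $|B|_*^2$ be the average of $\Delta(B)$ over the rectangle. Then $|\cdot|_*$ is a seminorm. Applying (4) with and without conditioning on $W_1$ gives
$$\partial_\gamma F=\Delta(A),\qquad\partial_tF=\Delta(S).$$

Fano's inequality gives $F(1,t)\ge\mathcal C(P)-o(1)$. Revealing $S$ gives $F(1-\rho,t)\le\mathcal C((1-\rho)P)\le\mathcal C(P)-\rho\theta$. Hence
$$|A|_*^2\ge\theta-o(1).$$
Next, $\partial_\gamma F\le\operatorname{mmse}(A|O)\le1/\gamma\le2$, so $F(\gamma,0)\ge\mathcal C(P)-2\rho-o(1)$. Also $F(\gamma,\tau)\le H(W_1)/N=\mathcal C(P)+o(1)$. Hence
$$|S|_*^2\le2\rho/\tau+o(1).$$
Since $U=A-c_1S$, it follows that
$$|U|_*\ge\sqrt\theta-|c_1|\sqrt{2\rho/\tau}-o(1).$$

On the other hand, $U-\theta A=(1-\theta)X$. Estimating $U$ by $\theta A[\gamma]/\sqrt\gamma$ gives
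$$\operatorname{mmse}(U|O)\le(1-\theta)^2P+\theta^2/\gamma\le\theta/(1-\rho).$$
Every $O$ in the rectangle is a degraded version of $(Y_1,S[\tau])$. Therefore
$$m_N:=\operatorname{mmse}(U|Y_1,S[\tau],W_1)\le\frac\theta{1-\rho}-|U|_*^2.$$
Letting $N\to\infty$ and then $\rho\to0$ shows that $m_N\to0$. Finally,
$$\begin{aligned}I(S;U[s]\,|\,Y_1)&\le H(W_1|Y_1)+I(S;S[\tau])+I(U;U[s]\,|\,Y_1,S[\tau],W_1)\\&\le o(N)+N\tau Q+Nsm_N,\end{aligned}$$
and $\tau$ is arbitrary. $\blacksquare$

### D. The residual interference is nearly Gaussian

Set
$$t_j=|c_j|^2,\qquad v=\Big(\frac1Q+\frac{\theta^2|a|^2}{P}\Big)^{-1},\qquad d(t)=\frac v{1+tv}.$$
In the Gaussian model, $d(t)$ is the error in estimating $S$ from $(U,S[t])$. By (2), $d(t_j)=Q/(1+g_jQ)$, and so
$$\kappa:=\mathcal C(g_2Q)-\mathcal C(g_1Q)=\mathcal C(t_2v)-\mathcal C(t_1v)>0.\tag{12}$$
The function $\psi$ of the layer $S$ satisfies $\psi(d(t_1))=\kappa$ and $\psi(d(t_2))=0$.

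The Gaussian entropy bound and Lemma IV.2 give $I(S;Y_1)\le N\mathcal C(g_1Q)+o(N)$. The linear estimate of $S$ from $Y_1$ has error tending to $d(t_1)$, so (8) gives the reverse inequality. Thus
$$H(S|Y_1)=N\kappa+o(N),\qquad h(Y_1)=N\log\big(\pi e(1+P)(1+g_1Q)\big)+o(N).\tag{13}$$

**Lemma IV.4.** *There is a sequence $s_N\to\infty$ such that $\widetilde U=U[s_N]/\sqrt{s_N}$ satisfies*
$$I(S;S[t_j]\,|\,\widetilde U)\ge N\mathcal C(t_jv)-o(N),\qquad j=1,2.$$

*Proof.* For $s>0$, $0<\eta<1$ and $u,x\in\mathbb C$,
$$s|u|^2+(1-\eta)t_1|x|^2\le(s+1/\eta)|u|^2+|u+c_1x|^2.$$
This orders the Gram matrices of two linear Gaussian observations of $(U,S)$. Consequently $(U[s],S[(1-\eta)t_1])$ is a degraded version of $(U[s+1/\eta],Y_1)$. By Lemma IV.3, (13) and (4),
$$H(S|U[s],S[t_1])\ge N\kappa-N\eta t_1Q-o(N).$$
Since $\eta$ and $s$ are arbitrary, we can let $s_N\to\infty$ slowly enough that
$$H(S|\widetilde U,S[t_1])\ge N\kappa-o(N).\tag{14}$$

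We have $\mathbb E\|\widetilde U-U\|^2=o(N)$. So the linear estimate of $S$ from $(\widetilde U,S[t])$, with the coefficients of the Gaussian model, has normalized squared error tending to $d(t)$. At $t_2$, (8) gives
$$H(S|\widetilde U,S[t_2])=o(N).\tag{15}$$

At $t_1$, apply (8) to the linear estimate and the conditional mean together. Let $\xi$ be the smaller of their normalized squared errors. For each $\epsilon>0$, we have $\Pr[\xi>d(t_1)+\epsilon]\to0$, while (14) gives $\mathbb E\psi(\xi)\ge\kappa-o(1)$. Because $\kappa>0$, we have $\psi(d)<\kappa$ for every $d<d(t_1)$. Hence $\xi\to d(t_1)$ in probability, and
$$\operatorname{mmse}(S|\widetilde U,S[t_1])\ge d(t_1)-o(1).$$
By (5), $\operatorname{mmse}(S|\widetilde U,S[t])\ge d(t)-o(1)$ uniformly for $t\le t_1$. Integrating (4) proves the case $j=1$.

By (14) and (15), passing from $t_1$ to $t_2$ adds at least $N\kappa-o(N)$ to the information. With (12), this proves the case $j=2$. $\blacksquare$

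### E. Proof of achievability in Theorem III.1

Let $\beta$ be the regression coefficient of $S$ on $U$ in the Gaussian model, where $S-\beta U$ has variance $v$. Put
$$D_j=c_j(S-\beta\widetilde U)+Z_j,\qquad\mu_1=1+c_1\beta,\qquad\mu_2=b+c_2\beta.$$
By (11), $\mathbb E\|Y_j-\mu_j\widetilde U-D_j\|^2=o(N)$. Moreover $\mathbb E\|D_j\|^2=N(1+t_jv)+o(N)$, and Lemma IV.4 gives
$$h(D_j|\widetilde U)=N\log(\pi e)+I(S;S[t_j]\,|\,\widetilde U)\ge N\log\big(\pi e(1+t_jv)\big)-o(N).$$

By Lemma II.2(a), $D_j$ is within $o(N)$ in mean square of a Gaussian $G_j$ of variance $1+t_jv$ that is independent of $(\widetilde U,V)$. Apply Lemma II.2(b) in both directions to $Y_j$ and $\mu_j\widetilde U+G_j$. With $\omega_j=|\mu_j|^2/(1+t_jv)$, this gives
$$h(Y_j)=N\log\big(\pi e(1+t_jv)\big)+I(\widetilde U;\widetilde U[\omega_j])+o(N).\tag{16}$$

In the Gaussian model, $\operatorname{Var}Y_j=(1+t_jv)(1+\omega_j\operatorname{Var}U)$. By (9) and (12),
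$$\frac{\operatorname{Var}Y_2}{1+t_2v}\ge\frac{(1+P)(1+g_2Q)}{1+t_2v}=\frac{(1+P)(1+g_1Q)}{1+t_1v}=\frac{\operatorname{Var}Y_1}{1+t_1v}.$$
Thus $\omega_2\ge\omega_1$. The information term in (16) is increasing in $\omega_j$, whatever the law of $\widetilde U$. Using (13), we obtain
$$h(Y_2)\ge h(Y_1)+N\kappa-o(N)=N\log(\pi e(1+P))+NR_S-o(N).$$
Subtract $h(Y_2|S)$, which is given by Lemma IV.2(a), and restore $V$ in the notation. This yields $H(S|Y_2,V)=o(N)$. Together with (10), it proves that the code is safe. $\blacksquare$

## V. The least helpful selfish responses

### A. Pre-coding with an arbitrary coefficient

The following responses adapt the modulo-lattice strategies of Erez, Shamai and Zamir [18].

**Lemma V.1.** *Fix any primary code and any $\lambda\in\mathbb C$. Suppose that $\lambda=\theta a$, or that $H(W_2|X_2[g_1])=o(N)$. Then some selfish response has*
$$H(W_2|Y_2)\ge H(W_2|X_2[g(\lambda)])-o(N).$$

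*Proof. Encoding.* Rogers [19] showed that $\mathbb R^{2N}$ has lattice coverings of density $e^{o(N)}$. So there are lattices $\Lambda\subset\mathbb C^N$ whose Voronoi cells $\mathcal V$ lie in the ball of radius $\sqrt{NP}$ and have volume $(\pi eP)^Ne^{-o(N)}$. Draw a codebook $\mathcal B=(T_w)$ of independent uniform points of $\mathcal V$, and send
$$X=(T_{W_1}-\lambda X_2)\bmod\Lambda.$$
The power constraint always holds. Averaged over $\mathcal B$, the vector $X$ is uniform on $\mathcal V$ and independent of the messages. Lemma II.2(a) couples it to $G\sim\mathcal N_{\mathbb C}(0,PI)$ with $\mathbb E\|X-G\|^2=o(N)$. We take $(X,G)$ independent of the messages and noises. Put $U=X+\lambda X_2$, so that $U\bmod\Lambda=T_{W_1}$.

*Cognitive decoding.* We have
$$\theta Y_1+(\lambda-\theta a)X_2=U+\big(\theta Z_1-(1-\theta)X\big).\tag{17}$$
For some $\eta_N\to0$, the last bracket has squared norm at most $N(\theta+\eta_N)$ with probability tending to one.

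If $\lambda=\theta a$, receiver 1 knows the left side of (17). Otherwise, Lemma II.2(b) gives
$$I(W_2;Y_1)=h(aX_2+X+Z_1)-h(X+Z_1)=I(W_2;X_2[g_1])+o(N),$$
so $H(W_2|Y_1)=o(N)$. As in (1), receiver 1 can then compute from $Y_1$ alone $e^{o(N)}$ candidates for the left side of (17). They include the true value with probability tending to one.

The decoder looks for the unique $T_w$ within distance $\sqrt{N(\theta+\eta_N)}$ of a candidate, modulo $\Lambda$. A wrong codeword is independent of $Y_1$. It passes this test with probability at most
$$e^{o(N)}\frac{(\pi e(\theta+\eta_N))^N}{\operatorname{vol}\mathcal V}=e^{-N\mathcal C(P)+o(N)}.$$
This bound does not depend on the size of $\mathcal B$. A suitable size $e^{N\mathcal C(P)-o(N)}$ therefore gives an average error probability $p_N\to0$.

*Primary equivocation.* Write $Y_2=bU+J$, where $J=(1-b\lambda)X_2+Z_2$. The transmitted codeword is a function of $U$. The message $W_1$ and the other codewords are independent of $(W_2,U,J)$. Hence
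$$H(W_2|Y_2,\mathcal B)\ge H(W_2|U,J,W_1,\mathcal B)=H(W_2|U,J).$$
By Lemma II.2(b),
$$I(W_2;U|J)=h(\lambda X_2+X|J)-h(X)\le I(W_2;\lambda X_2+G\,|\,J)+o(N).$$
The pair $(\lambda X_2+G,J)$ is equivalent to $X_2[g(\lambda)]$. So the claimed inequality holds on average over $\mathcal B$.

Discard the codebooks whose error probability exceeds $\sqrt{p_N}$. They have probability at most $\sqrt{p_N}$ and contribute $o(N)$ to the average equivocation. One of the remaining codebooks is the required response. $\blacksquare$

### B. Proof of the converse in Theorem III.1

Take a safe code of rate $R$, and the response of Lemma V.1 with $\lambda=\lambda_{\rm Costa\,1}$. By Lemma IV.2,
$$NR-o(N)\le h(Y_2)-h(Y_2|W_2)\le NR_{\rm out}+o(N).$$
Safety also gives $H(W_2|X_2[g_2])=o(N)$, so $R\le\mathcal C(g_2P_2)$.

If (6) fails, then $g_1\ge g_2$, and hence $H(W_2|X_2[g_1])=o(N)$. Lemma V.1 now applies with $\lambda=\lambda_{\rm Costa\,2}$. Safety against this second response gives $H(W_2|X_2[g_0])=o(N)$, so $R\le R_{\rm tin}$. $\blacksquare$

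## VI. Further considerations

### A. Nearly selfish users and ordinary decoding

The list can be removed by authentication, an idea due to Langberg [20]. Suppose that the primary pair shares a secret key. The cognitive transmitter learns the transmitted primary codeword, but is not given the key.

**Theorem VI.1. Unique decoding with a short key.** *Let $b>1$, $0<\nu<R_{\rm g}$ and $\epsilon>0$. There are $\delta>0$ and keyed primary codes, of rate $R_{\rm g}-\nu$ and key rate $2\nu$, with the following property for all large $N$. Against every public cognitive code of rate at least $\mathcal C(P_1)-\delta$ and error probability at most $\delta$, the primary error probability is at most $\epsilon$.*

*Proof.* Use the code of Section IV. For some $\delta>0$ and all large $N$, every such cognitive code has $H(W_2|Y_2)\le N\epsilon\nu/4$. Otherwise a sequence of counterexamples with $\delta\to0$, completed at the other blocklengths by any selfish response, would contradict safety. By (1), a list of size $e^{N\nu/2}$ then misses $W_2$ with probability at most $\epsilon/2$.

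Let $k=\lceil N\nu/\log2\rceil$. Regard the binary index $W_2$ as a message $(m_1,\dots,m_\ell)\in\mathbb F_{2^k}^\ell$, with its last symbol padded by zeros, followed by a $k$-bit tag. Here $\ell=O(1)$. With a uniform key $(K_0,K_1)$, set the tag to $K_0+\sum_{i=1}^\ell m_iK_1^i$.

Then $W_2$ is uniform, and $(W_2,Y_2)$ is independent of $K_1$. A wrong list entry has a valid tag only if $K_1$ is a root of a nonzero polynomial of degree at most $\ell$. The probability that some wrong entry is valid is therefore at most $\ell e^{-N\nu/2}$. $\blacksquare$

A secret within the *cognitive* pair has the opposite effect. If the codebook in Lemma V.1, with $\lambda=\theta a$, is hidden from the primary receiver, then Lemma II.2(b) gives $I(W_2;Y_2)\le NR_{\rm tin}+o(N)$. So the assumption of a public response cannot be dropped.

### B. Mandatory relaying

Fix $\alpha\in(0,1]$ and $r=\sqrt{(1-\alpha)P_1/P_2}$. Suppose the cognitive user must send $X_1=rX_2+X$ with $\mathbb E\|X\|^2\le N\alpha P_1$, and may otherwise use any reliable public code of rate $\mathcal C(\alpha P_1)$. With inputs $X$ and $(1+br)X_2$, the channel is again in standard form. Theorem III.1 therefore applies with
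$$(a,P_1,P_2)\ \longmapsto\ \Big(\frac{a+r}{1+br},\ \alpha P_1,\ (1+br)^2P_2\Big).$$
The corner of the outer bound in [1] with parameter $\alpha$ is thus guaranteed if and only if
$$P_2(1+\alpha P_1)|1-ab|^2\ge(b^2-1)(1+\alpha P_1+|a+r|^2P_2)$$
and
$$|1+br+\alpha P_1(1-ab)|>|a+r|.$$
The first inequality is the condition $Q(\alpha)\ge0$ of [1], which holds for all $\alpha$ in the "primary decodes cognitive" regime.

### C. The role of the two layers

Take a single-layer code from Lemma IV.1, with power $P_2$ and rate $R_{\rm tin}<R\le\mathcal C(g_1P_2)$. By (8), it has $H(W_2|X_2[g_1])=o(N)$. Lemma V.1 with $\lambda_{\rm Costa\,2}$ then shows that it is unsafe. Consequently, when (3), (6) and (7) all hold, a typical random spherical codebook of rate $R_{\rm out}$ is unsafe, although the two-layer code of the same rate is safe.

### D. Numerical results

Let $P_1=P_2=1$ and $b=4$. For real $a$, condition (6) fails exactly on $[2/5,2/3]$.

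| $a$ | $-1$ | $0$ | $1/4$ | $1/2$ | $1$ | $2$ |
|---|---|---|---|---|---|---|
| $R_{\rm g}$ (bits) | 3.17 | 1.00 | 0.34 | 0.08 | 1.17 | 3.17 |

The primary link alone has capacity one bit. At $a=-1$ and $a=2$, every selfish response lets the primary user more than triple that rate.

Now let $P_1=0.2$, $P_2=1$ and $b=4$. As $a$ decreases through $-6$, the guaranteed rate falls from $2.12$ to $0.31$ bits. Cooperating users achieve $2.12$ bits on both sides.

The loss from selfishness is unbounded. If $P_1=1/(2b)$ and $|a|$ is large, then (3) holds and (6) fails. The loss is then $\mathcal C(b^2P_1)-\mathcal C(P_1)$, which diverges with $b$.

## VII. Conclusion and Future Work

We determined the rate that a deterministic primary code can guarantee in strong interference, with subexponential lists, against all public capacity-achieving cognitive codes. Under (6), it is exactly the rate of the scheme of [1] with perfect pre-cancellation. Otherwise, the cognitive user can withdraw all of its help at no cost in rate.

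We do not know whether unique decoding at rates approaching $R_{\rm g}$ is possible without a key. The converse does not cover stochastic or keyed primary encoders. The guaranteed rate also remains open when the cognitive user gives up a fixed amount of rate or holds a key of limited rate.
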